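# The Complexity Threshold for Predicting Infinite Words with Multihead Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor reads an infinite word and guesses each symbol before seeing it. We say that it *tracks* the word if the proportion of wrong guesses tends to zero. We ask how repetitive a word must be to guarantee that a deterministic finite automaton with one-way sensing heads can track it. Repetitiveness is measured by the number $p(n)$ of distinct factors of length $n$. We show that over any alphabet, a single such automaton tracks every word with $p(n)=O(n\log n)$, including every Sturmian word and every automatic word. The exponent of the logarithm is optimal: over any alphabet with at least two symbols, and for every $\varepsilon>0$, there is a word with $p(n)=O(n(\log n)^{1+\varepsilon})$ which no such automaton tracks. This word can also be chosen so that any one given automaton has an arbitrarily small asymptotic advantage over random guessing.

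## 1 Introduction

An agent in a repetitive environment can predict what comes next by finding a similar episode in its past and replaying it. If the agent can search its whole history at will, such an episode is easy to find. Suppose, however, that it has only a finite control and a few bookmarks in its history, and that the bookmarks only move forward. Then every search uses up part of the record. How repetitive must the environment be for this agent to succeed?

Smith [14] introduced a model in which the question can be made precise. The environment is an infinite word and the agent is an automaton, which *masters* the word if it makes only finitely many wrong guesses. He showed that a finite automaton with two one-way heads masters every ultimately periodic word. With ten heads, able to sense when they coincide, an automaton masters every multilinear word. He proposed studying further classes of words, as well as the number of guesses that prediction requires.

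Mastery is possible only for countable classes, since a word mastered by a given predictor is determined by one of its prefixes. It is therefore out of reach already for the Sturmian words, which have the fewest factors of all aperiodic words. For classes defined by repetitiveness alone, the natural goal is that mistakes should become rare. We determine how far multihead automata can go toward this goal.

### 1.1 Our contributions

Let $p_\alpha(n)$ be the number of distinct factors of length $n$ of an infinite word $\alpha$. A predictor **tracks** $\alpha$ if it makes $o(n)$ mistakes on the first $n$ symbols. Our predictors are Smith's sensing multi-DFAs, that is, deterministic finite automata with finitely many one-way sensing heads.

Our first result (Theorem 1) is a prediction algorithm. Let $f$ be computable, nondecreasing and polynomially bounded, with $\sum_n 1/f(n)=\infty$. Then one sensing multi-DFA tracks every word with $p_\alpha(n)=O(f(n))$. The automaton does not depend on the implied constant, and the word need not be computable or recurrent. In particular, one automaton tracks all words of complexity $O(n\log n)$ over a given alphabet. These include all Sturmian, automatic and primitive morphic words, whose complexity is $O(n)$ [1].

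Our second result (Theorem 2) is a lower bound with the same critical exponent. Over an alphabet $A$ with $|A|\ge2$, for every $\varepsilon>0$, there is a word of complexity $O(n(\log n)^{1+\varepsilon})$ on which every sensing multi-DFA has positive lower error rate. This applies even to automata designed for that word. For any one automaton fixed in advance, the lower error rate can be forced to be at least $1-1/|A|-\eta$, for any $\eta>0$. Table 1 summarizes the two results.

| factor complexity | some predictor tracks every word | every word is tracked by some predictor |
|---|:-:|:-:|
| $O(n)$ | ✓ | ✓ |
| $O(n\log n)$ | ✓ | ✓ |
| $O(n\log n\log\log n)$ | ✓ | ✓ |
| $O(n(\log n)^{1+\varepsilon})$ | × | × |

**Table 1:** Tracking by sensing multi-DFAs over a fixed alphabet with at least two symbols. The last row holds for each $\varepsilon>0$.

### 1.2 Related work

The closest work is [14]. Our algorithm starts from Smith's "tortoise and hare" predictor and, like his algorithm for multilinear words, uses sensing heads as counters. Tracking is weaker than mastery, and multilinear words can have quadratic complexity, so our results do not subsume his.

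Feder, Merhav and Gutman [6] study the error rate attainable by finite-state predictors as the number of states grows. Cifuentes, Figueira, Bendersky and Moroni [3] show that this limiting rate is unchanged by randomness, quantum memory or counters. For the words considered here the limiting rate is zero, and our question is whether one fixed automaton attains it. Multihead finite-state gamblers are studied by Huang, Li, Lutz and Lutz [10] and by Cruz, Glashausser, Li and Lutz [4]. They prove hierarchies in the number of heads, using sequences built from Martin-Löf random sequences.

Kosoy [13] gives an efficient predictor which makes $O(m\log n)$ mistakes on a string of length $n$ generated by a straight-line program of size $m$. It stores a compressed copy of the past and searches it freely. On the words of Theorem 2 it makes only polylogarithmically many mistakes, so our lower bound reflects a limitation of the automata themselves.

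One-way heads align a word with its past in an order-preserving way. In ergodic theory, such alignments define the loosely Bernoulli property, for which Feldman [7] built counterexamples from hierarchies of badly matching blocks. For minimal subshifts, the complexity threshold for that property is linear, by Ferenczi [8] and Cyr, Johnson, Kra and Şahin [5]. Our hard words are also hierarchical. However, their complexity must be controlled at every length, and we use the fact that a predictor chooses its alignment online.

We borrow several techniques. Lemma 3 adapts the last-collision decomposition used by Hutchcroft and Peres [11] for random walks. We use the linear speed-up of counter machines [9] and limited independence from polynomials [12]. That one-way heads can compare two random blocks only by visiting them together is the idea behind the theorem of Yao and Rivest [15]. Our union bound over starting configurations is in the style of Borodin and Cook [2].

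### 1.3 Outline of paper

Section 2 fixes notation and defines the predictors. Section 3 presents the prediction algorithm. Section 4 constructs the words which cannot be tracked and outlines the lower bound, whose full proof is in Appendix A. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Words

An **alphabet** $A$ is a finite nonempty set. The symbols of an infinite word $\alpha\in A^\omega$ are $\alpha[1],\alpha[2],\ldots$, and we write $\alpha(x,y]$ for the **factor** $\alpha[x+1]\cdots\alpha[y]$. The **factor complexity** $p_\alpha(n)$ is the number of distinct factors of length $n$. Logarithms are to base 2.

### 2.2 Predictors

We use the model of [14]. A **sensing multi-DFA predictor** $M$ has finitely many states and $k$ heads on the tape $\triangleright\alpha$. All heads start on the marker $\triangleright$, at position 0. A transition is determined by the state, the symbols under the heads, and the set of pairs of heads which coincide. It changes the state, moves some of the heads one position to the right, and outputs a symbol of $A$. The **guess** about position $x$ is the output of the first transition which brings a head to $x$.

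Let $\operatorname{err}_M(\alpha,n)$ be the number of positions $x\le n$ whose guess differs from $\alpha[x]$ or is never made. Then $M$ **tracks** $\alpha$ if $\operatorname{err}_M(\alpha,n)/n\to0$. The **lower error rate** of $M$ on $\alpha$ is $\liminf_n\operatorname{err}_M(\alpha,n)/n$.

It is convenient to give a predictor **counters**. These hold nonnegative integers, start at zero, can be tested for zero, and are updated by adding or subtracting 1.

**Lemma 1.** *Suppose a sensing multi-DFA predictor is equipped with finitely many counters. Suppose there is an integer $B$ such that, on every input and for every $x\ge1$, it makes its guess about position $x$ after fewer than $Bx$ counter updates in total. Then some sensing multi-DFA predictor without counters makes the same guesses.*

*Proof.* Represent a counter which has been incremented $i$ times and decremented $d$ times by two new heads at positions $\lfloor i/B\rfloor$ and $\lfloor d/B\rfloor$. Keep $i\bmod B$ and $d\bmod B$ in the finite control. The counter is zero exactly when the heads coincide and the residues agree. Until the guess about position $x$, the new heads are at positions at most $x-1$. So they are never the first to reach a position. □

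## 3 Prediction of words below the threshold

In this section we prove the following theorem.

**Theorem 1.** *Let $A$ be an alphabet. Let $f$ be a computable, nondecreasing, polynomially bounded function from positive integers to positive integers, with $\sum_n1/f(n)=\infty$. Then some sensing multi-DFA predictor tracks every $\alpha\in A^\omega$ with $p_\alpha(n)=O(f(n))$.*

We first describe a two-head routine, then show that it does well when its parameters are random, and finally remove the randomness.

### 3.1 Sweeps

In Smith's two-head algorithm, a mismatch increases the distance between the heads. Algorithm 1 rations these increases, allowing one for every $K$ symbols read.

---

**Algorithm 1** A sweep. The heads are $t$ and $h$, with $t\le h$. Each iteration of the outer loop is a *round*. If $t$ is on $\triangleright$, the guess is a fixed symbol of $A$.

```
procedure Sweep(K, d)
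    move t until t = h
    credit ← 0
    repeat d times
        repeat K times
            move h, guessing α[t]
            if α[h] ≠ α[t] and credit > 0 then
                credit ← credit − 1
            else
                move t
        credit ← credit + 1
```

---

A mistake is **paid** if it decreases the credit, and **unpaid** otherwise. With $K$ fixed, call a position $x\ge Km$ **$m$-hard** if
$$\alpha(x-Kj,\;x]\ \ne\ \alpha(x-(m-j)-Kj,\;x-(m-j)]\qquad\text{for all }1\le j<m.$$
Whether $x$ is $m$-hard depends only on the factor $\alpha(x-Km,x]$.

**Lemma 2.** *At most $y/K$ of the first $y$ guesses of a sweep are paid mistakes. If an unpaid mistake is made in round $m$ at a position $x\ge Km$, then $x$ is $m$-hard.*

*Proof.* The first claim holds because one credit is earned for each completed round.

Call $x-t$ the *lag* of the guess about position $x$. At each guess in round $m$, the lag and the credit sum to $m$. So at an unpaid mistake in round $m$ the lag is $m$.

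Take $1\le j<m$ and put $g=m-j$. The lag rose from $g$ to $g+1$ through a paid mistake at some position $y<x$, so $\alpha[y]\ne\alpha[y-g]$. The credit was then positive, so $y$ lies in one of the rounds $g+1,\ldots,m$. These rounds cover $Kj$ consecutive positions, and hence $x-Kj<y$. Thus the two factors in the definition differ. □

The next lemma is the source of the series in Theorem 1.

**Lemma 3.** *Let $I$ be an interval of positions, all at least $KD$. Let $H_m$ be the number of $m$-hard positions in $I$. Then*
$$\sum_{m=1}^{D}\frac{H_m^2}{p_\alpha(Km)}\le |I|\,(|I|+D).$$

*Proof.* Consider the triples $(m,x,y)$ such that $m\le D$, the positions $x,y\in I$ are $m$-hard, and $\alpha(x-Km,x]=\alpha(y-Km,y]$. By the Cauchy–Schwarz inequality, there are at least $H_m^2/p_\alpha(Km)$ triples for each $m$.

The map $(m,x,y)\mapsto(x,y-m)$ takes at most $|I|(|I|+D)$ values, so it suffices to show that it is injective. Suppose that distinct triples $(m,x,y)$ and $(j,x,y')$ have the same image. Then $j\ne m$, say $j<m$, and $y'=y-(m-j)$. But
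$$\alpha(y-Kj,y]=\alpha(x-Kj,x]=\alpha(y'-Kj,y'],$$
which contradicts the $m$-hardness of $y$. □

### 3.2 Random sessions

A **session** with parameters $(K,d,s,L)$ makes $L$ guesses. It first moves $h$ forward $s$ times, guessing a fixed symbol. It then runs Sweep$(K,d)$ repeatedly, breaking off after its $L$th guess. Its mistakes depend only on its parameters, the $L$ symbols it covers, and the symbol before them.

For each $K\ge1$ we define a list $\Pi_K$ of pairs $(d,s)$. Since $f$ is nondecreasing, $\sum_m1/f(Km)$ diverges. Let $D=D_K$ be least such that
$$S=\sum_{m=1}^{D}\frac1{f(Km)}\ge K.$$
Put $F=\prod_{m\le D}f(Km)$, put $c_m=F/f(Km)$ for $m\le D$, and put $c_{D+1}=0$. The list $\Pi_K$ contains $c_d-c_{d+1}$ copies of each pair $(d,s)$ with $1\le d\le D$ and $0\le s<Kd$. It is computable from $K$, and its length is
$$Z_K=K\sum_{m\le D}c_m=KFS\ge KD.$$

**Lemma 4.** *Suppose $p_\alpha\le Cf$ and $L\ge KD_K$. Run a session on any given $L$ consecutive positions of $\alpha$, taking $(d,s)$ to be a uniformly random entry of $\Pi_K$. Then the expected number of mistakes is at most*
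$$KD_K+L/K+L\sqrt{C/K}.$$

*Proof.* The first two terms account for the first $KD$ positions and for the paid mistakes. Let $I$ consist of the remaining positions, so that $|I|(|I|+D)\le L^2$.

For $x\in I$ and $m\le d\le D$, exactly $K$ values of $s$ place $x$ in round $m$ of a sweep. So $x$ lies in round $m$ with probability
$$\pi_m=\frac{K}{Z_K}\sum_{d=m}^{D}(c_d-c_{d+1})=\frac1{Sf(Km)}.$$
By Lemmas 2 and 3, and since $\sum_m\pi_m=1$, the expected number of unpaid mistakes in $I$ is at most
$$\sum_m\pi_mH_m\le\Big(\sum_m\pi_mH_m^2\Big)^{1/2}\le\Big(\frac{CL^2}{S}\Big)^{1/2}\le L\sqrt{C/K}.\qquad\square$$

### 3.3 Removing the randomness

The input could be correlated with a deterministic choice of parameters. To prevent this, we run through many more sequences of parameters than the input has factors of the corresponding length.

Choose a positive integer $\kappa$ with $f(n)=O(n^\kappa)$, and put $e=6\kappa+2$. Fix a counter machine $G$ which on input $(K,i)$ returns $Z_K$ and entry number $i\bmod Z_K$ of $\Pi_K$, counting from zero. Let $K(q)$ be the largest $K\le q$ such that $Z_K\le q$ and $G$ halts within $q$ steps on every input $(K,i)$ with $i<Z_K$. This is defined for all $q$ from some $q_0\ge2e$ onward, and $K(q)\to\infty$.

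---

**Algorithm 2** A predictor which tracks every word of complexity $O(f(n))$. An iteration of the outer loop is a *stage*, and an iteration of the middle loop is a *batch*. Values of $P$ are taken in $\{0,\ldots,q-1\}$.

```
for each prime q ≥ q₀, in increasing order
    K ← K(q)
    for each polynomial P of degree < 2e over the integers mod q
        for i = 0, …, q − 1
            (d, s) ← entry number P(i) mod Z_K of Π_K
            run a session with parameters (K, d, s, q²)
```

---

*Proof of Theorem 1.* We first check that a sensing multi-DFA can implement Algorithm 2. We keep the $2e$ coefficients of $P$, the other variables, and the registers of $G$ in a fixed number of counters.

Evaluating $P(i)$ by Horner's rule, reducing modulo $Z_K$, running $G$, running the session, and advancing the loop variables take $O(q^2)$ counter updates for each session of $q^2$ guesses. Finding the prime $q$ by trial division, and finding $K(q)$ by clocked runs of $G$, take $O(q^3)$ updates. Stage $q$ has length $q^{2e+3}$, and consecutive primes differ by a factor of at most 2. So this preparation can be charged to the preceding stage, and for the first stage it has constant cost. Hence Lemma 1 applies.

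Now suppose $p_\alpha\le Cf$, and consider a stage $q$ other than the first. The mistakes in a batch are determined by $P$ and by the factor $w$ of length $q^3+1$ which ends where the batch ends. Fix any factor $w$ of this length, and choose $P$ uniformly at random. Let $X_i$ be the fraction of mistakes in session $i$ when the batch is run on $w$.

The variable $X_i$ depends only on $P(i)$. Since $Z_K\le q$, each entry of $\Pi_K$ is selected with probability at most $2/Z_K$. Lemma 4 gives
$$\mathbb E X_i\le\delta_q:=2\Big(\frac1q+\frac1{K(q)}+\sqrt{\frac C{K(q)}}\Big),$$
and $\delta_q\to0$.

By polynomial interpolation, any $2e$ of the $X_i$ are independent. Expand $\big(\sum_i(X_i-\mathbb EX_i)\big)^{2e}$. A term in which some index occurs exactly once has mean zero. There are $O(q^e)$ other terms, each at most 1. By Markov's inequality,
$$\Pr\Big[\frac1q\sum_iX_i>\delta_q+q^{-1/4}\Big]=O(q^{-e/2})=O(q^{-3\kappa-1}).$$

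There are only $O(q^{3\kappa})$ factors $w$. So all but a fraction $O(1/q)$ of the polynomials give a mistake fraction at most $\delta_q+q^{-1/4}$ on *every* factor $w$. The stage uses each polynomial once, so its mistake fraction is at most $\delta_q+q^{-1/4}+O(1/q)$, which tends to zero. The lengths of consecutive stages have bounded ratio. Therefore $\operatorname{err}_M(\alpha,n)=o(n)$, including when $n$ falls inside a stage. □

## 4 Prediction of words above the threshold

We now show that slightly greater complexity is enough to defeat every sensing multi-DFA.

**Theorem 2.** *Let $A$ be an alphabet with $|A|\ge2$, let $\varepsilon,\eta>0$, and let $M_0$ be a sensing multi-DFA predictor. There is a word $\alpha\in A^\omega$ with $p_\alpha(n)=O(n(\log n)^{1+\varepsilon})$ such that*

1. *every sensing multi-DFA predictor has positive lower error rate on $\alpha$, and*
2. *$M_0$ has lower error rate at least $1-1/|A|-\eta$ on $\alpha$.*

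Together with Theorem 1 for $f(n)=n\lceil\log(n+1)\rceil$, this gives the threshold.

**Corollary 1.** *Let $|A|\ge2$ and $\gamma\ge0$. Some sensing multi-DFA predictor tracks every word over $A$ of complexity $O(n(\log n)^\gamma)$ if and only if $\gamma\le1$.*

### 4.1 The construction

Fix a symbol $\mathtt a\in A$, an integer $r\ge5$ with $(2r+1)/(2r-9)\le1+\varepsilon$, and an integer $j_0\ge7r$. For each **level** $j\ge j_0$ define
$$b_j=\lceil j^{1/(2r-9)}\rceil,\qquad N_j=b_j^{2r},$$
$$\ell_{j_0}=2^{j_0},\qquad z_j=\lceil\ell_j/j^2\rceil,\qquad \ell_{j+1}=b_j(\ell_j+z_j).$$

The **names** of level $j$ are $0,1,\ldots,N_j$. A **slot** of level $j$ is a pair $(c,i)$, where $c$ is a name of level $j+1$ and $1\le i\le b_j$. Each slot receives a value $\sigma_j(c,i)$. We set $\sigma_j(0,1)=0$ and choose every other value uniformly from $\{1,\ldots,N_j\}$.

Each name $c$ of level $j$ has a **block** $B_j(c)$ of length $\ell_j$. The blocks of level $j_0$ are uniformly random strings over $A$, and all random choices are independent. The higher blocks are given by
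$$B_{j+1}(c)=\prod_{i=1}^{b_j}B_j(\sigma_j(c,i))\,\mathtt a^{z_j}.$$
We call the displayed runs of $\mathtt a$ the **spacers** of level $j$. Let $\alpha$ be the infinite word which has every $B_j(0)$ as a prefix.

### 4.2 The lower bound

*Proof of Theorem 2 (Sketch).* The spacers ensure that only a bounded number of levels contribute to the count of factors of a given length. This gives the complexity bound.

To predict a block, an automaton essentially needs another head near an earlier block with the same name. It cannot often move a head quickly, since no head passes the leading one. So it usually has only $O(1)$ blocks of level $j$ within reach, out of $N_j$ possibilities. As $\sum_j1/N_j$ converges, chance encounters cover only a small part of the word.

The difficulty is that the encounters need not be due to chance. The same slots are reused forever, and the positions of the heads can carry information about their values. The automaton might use this information to steer toward matching blocks.

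We show that there is too little information to go around. During a stretch of the run which involves only levels up to about $2J$, the relevant part of the starting configuration has $O(J\log J)$ bits. These bits must serve all $J$ levels between $J$ and $2J$. We convert successful steering at these levels into winning bets in a single game on the slot values, and take a union bound over starting configurations. It follows that these levels together help on a fraction $O(1/b_J)$ of the positions. This is summable over $J=j_0,2j_0,4j_0,\ldots$. The full proof is in Appendix A. □

## 5 Conclusion

Among the complexity bounds $O(n(\log n)^\gamma)$, the ability of sensing multi-DFAs to track infinite words changes exactly at $\gamma=1$. Up to that point one automaton handles every word, and beyond it one word defeats every automaton.

Several questions remain. We do not know whether divergence of $\sum1/f(n)$ is the exact criterion for regular bounds $f$. A test case is $f(n)=n\log n\,(\log\log n)^2$. Our algorithm uses sensing, and we do not know whether an automaton without sensing can track all words of linear complexity. We have also made no attempt to minimize the number of heads or to optimize the rate at which the error tends to zero.

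## A Prediction of words above the threshold

This appendix proves Theorem 2 for the random word $\alpha$ of Section 4.1. We first establish properties of the word alone. We then show that an automaton reads most blocks with no copy within reach, and finally that it errs on such blocks.

### A.1 Nodes and factor complexity

The construction parses $\alpha$ into blocks of level $j$, separated by copies of $\mathtt a$. The intervals occupied by these blocks are the **$j$-nodes**. Their positions do not depend on the random choices. We write a $j$-node as $u=(x_u,x_u+\ell_j]$, and we write $u^{(s)}$ for the $(j+s)$-node containing it.

Each node bears the name of its block. The $i$th child of a node named $c$ **occupies** the slot $(c,i)$, and its name is the value of that slot. Only the first node of each level is named 0. The names and slots of the descendants of a node are determined by its name. We call this labelled structure the **tree** of the name.

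Implied constants may depend on $A$ and $r$, and later on an automaton $M$ and a parameter $V$. They never depend on $j_0$, on the level, or on the random choices. For $0\le s\le7r$ we have
$$b_j\le b_{j+s}\le b_{2j}\le2b_j,\qquad b_j^s\le\ell_{j+s}/\ell_j=O(b_j^s),$$
$$2\le b_j\le j\le b_j^{2r-9},\qquad 2^j\le\ell_j\le(2j)^j.$$

**Lemma 5.** *For every outcome of the random choices, $p_\alpha(n)=O(n(\log n)^{1+\varepsilon})$ for $n>\ell_{j_0}$.*

*Proof.* Let $j$ be largest with $\ell_j<n$, so that $j\le\log n$. Let $F_i$ be the set of factors of length $n$ of the strings $\mathtt a^nB_i(c)\mathtt a^n$. Then $|F_j|\le2n(N_j+1)$.

A factor of $\mathtt a^nB_{i+1}(c)\mathtt a^n$ which meets at most one child block belongs to $F_i$. Any other factor contains the first position of a child block. Hence $|F_{i+1}|\le|F_i|+(N_{i+1}+1)b_in$.

For $i=j+1+6r$ we have $z_i\ge nb_j^{6r}/i^2\ge nj^3/(2j)^2\ge n$. So every factor of $\alpha$ of length $n$ belongs to $F_i$. Therefore $p_\alpha(n)=O(nb_j^{2r+1})$, and the lemma follows from the choice of $r$. □

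### A.2 Coincidences

Call a sequence of events $E_j$, indexed by the levels, **typical** if $E_j$ fails with probability at most $\epsilon_j$, where $\sum_j\epsilon_j<\infty$ and the $\epsilon_j$ do not depend on $j_0$. In that case, for fixed $j_0$, almost surely all but finitely many $E_j$ hold. Moreover, all of them hold with probability tending to 1 as $j_0\to\infty$.

We obtain tail bounds from the following game. A player opens finitely many independent random variables one at a time, in an order which may depend on the values seen. Before opening a variable, the player may **bet** on a set of values. The **stake** is the probability of that set, and the bet is **won** if the value falls in it.

**Lemma 6.** *If the total stake is always at most $\Lambda$, then the probability of at least $2\Lambda+y$ wins is at most $2^{-y}$.*

*Proof.* The quantity $2^{\text{wins}}/\prod(1+\text{stake})$, taken over the bets made so far, is a martingale with mean 1. Its denominator is at most $\exp(\Lambda)\le2^{2\Lambda}$. Apply Markov's inequality. □

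A **coincidence** of level $j$ is a pair of $j$-nodes which have the same name but occupy different slots. We will use the following observation several times:

> (∗) If two distinct nodes of the same level have the same name and do not form a coincidence, then their parents are distinct and have the same name.

**Lemma 7.** *The following events are typical, where $b=b_j$.*

- (P1) *The first $(j+4)$-node contains no coincidence of level $j$.*
- (P2) *In each $(j+2r)$-node, at most $b$ of the $j$-nodes bear any one name.*
- (P3) *The union of any two $(j+r)$-nodes contains $O(b^3)$ coincidences of level $j$.*
- (P4) *For $0\le s<r$, each $(j+2r)$-node has $O(b^{s+3})$ descendants of level $j+s$ which contain a coincidence of level $j$.*

*Proof.* The slots occupied by $i$-nodes are determined by the slot values at levels above $i$. We condition on those values when considering level $i$.

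For (P1), each of $O(b^8)$ pairs is a coincidence with probability at most $1/N_j$. We have $b^8/N_j\le1/(jb)$, which is summable.

For (P2), fix a name of level $j+2r$, a level $i$ with $j\le i<j+2r$, and a nonzero name $c$ of level $i$. The $i$-nodes in the tree of the first name occupy $O(N_i)$ slots. Bet on $c$ at each of them. The total stake is $O(1)$, so more than $b^{1/(2r)}$ of these slots have value $c$ with probability $O(2^{-b^{1/(2r)}})$. There are $b^{O(1)}$ choices to consider, so typically this happens for none of them. The number of nodes occupying a slot is the multiplicity of the parent's name. Hence the largest multiplicity of a name grows by a factor of at most $b^{1/(2r)}$ at each of the $2r$ levels.

For (P3) and (P4), let $E$ be a set of pairs of $j$-nodes in the trees of one or two fixed names. Open the random slots occupied by these nodes in a fixed order. At each slot, bet on the values of the earlier slots with which $E$ pairs it. The total stake is at most $|E|/N_j$. So with probability at least $1-2^{-b}$ there are at most $2|E|/N_j+b$ wins.

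The common name of any coincidence in $E$ is the value of a winning slot. Under (P2), a name accounts for $O(b^2)$ coincidences in one $(j+2r)$-node or in two $(j+r)$-nodes. For (P3), let $E$ consist of all pairs in the two trees, so that $|E|=O(N_j)$. For (P4), let $E$ consist of the pairs with a common ancestor of level $j+s$, so that $|E|=O(b^sN_j)$. A union bound over the $b^{O(1)}$ choices of names completes the proof. □

### A.3 Clean and critical nodes

Fix a sensing multi-DFA predictor $M$ with $k$ heads, and an integer $V\ge1$. If $M$ makes only finitely many guesses on $\alpha$, its error rate is 1. So whenever we discuss its run on $\alpha$, we assume that it makes infinitely many. **Time $x$** is the moment when a head first arrives at position $x$.

Let $u$ be a $j$-node. We make the following definitions.

- $u$ is **slow** if each head advances at most $V\ell_j$ positions between times $\max(0,x_u-\ell_j)$ and $x_u+\ell_j$.
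- A **companion** of $u$ is a $j$-node to the left of $u$ which contains a position within distance $2V\ell_j$ of some head at time $x_u$. There are $O(1)$ companions. The **vicinity** of $u$ is the union of $u$ and its companions.
- $u$ is **copied** if some companion has the same name as $u$.
- $u$ is **clean** if it is slow and not copied.
- $u$ is **critical** if it is copied and all its proper ancestors are clean.
- $u$ is **suspect** if it forms a coincidence with a $j$-node in the vicinity of $u^{(r)}$.

The first node of each level is clean. So a node which is not clean has a highest ancestor, possibly itself, which is not clean. That ancestor is either critical or not slow.

**Lemma 8.** *Let $U$ be a slow $i$-node, and let $x$ be a time with $|x-x_U|\le\ell_i$. Let $v$ be a node of level at most $i$ which is not to the right of $U$. If $v$ contains a position within distance $V\ell_i$ of some head at time $x$, then $v$ lies in the vicinity of $U$.*

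*Proof.* That head moves at most $V\ell_i$ positions between times $x$ and $x_U$. So the $i$-node containing $v$ is either $U$ or a companion of $U$. □

**Lemma 9.** *Let $u$ be a critical $j$-node, and let $v$ be a companion with the same name. Then $v$ lies in the vicinity of every ancestor of $u$, and $u,v$ form a coincidence. In particular $u$ is suspect. Under (P3), each $(j+r)$-node contains $O(b_j^3)$ suspect $j$-nodes.*

*Proof.* The first claim follows from Lemma 8 with $x=x_u$, since $2\ell_j\le\ell_{j+1}$. If $u,v$ did not form a coincidence, then $u^{(1)}$ would be copied, by (∗). For the last claim, apply (P3) to the $(j+r)$-node paired with each of the $O(1)$ nodes making up its vicinity. □

A **configuration** consists of a state and positions for the heads. Its **$i$-scene** records the following data.

- The state.
- For each head, the name and relative position of every $i$-node containing a position within distance $2V\ell_i$ of that head.
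- The pairwise differences between the positions of the heads and the marker. A difference of absolute value greater than $10V\ell_i$ is recorded only by its sign.

Over all configurations and all outcomes of the random choices, the number of $i$-scenes is at most
$$(\ell_iN_i)^{O(1)}=2^{O(i\log i)}.\tag{1}$$

### A.4 Betting on critical nodes

Put $W_j=\ell_{j+2r-1}$. Fix a level $J$ and put $H=2J+2r$. For each configuration $C$ we define a player $P_C$ in the game of Lemma 6.

The player knows the blocks of level $j_0$ and the slot values of all levels at least $H$. In particular it knows the names of all $H$-nodes. Its variables are the random slot values of the levels below $H$. To **inspect** a node of level below $H$, it first inspects the node's parent, if that also has level below $H$. It then opens the node's slot, unless the value is already known. This reveals the node's name.

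Let $t$ be the position of the leading head of $C$. The player simulates $M$ from $C$, which is regarded as time $t$. In this description, times and companions refer to the simulated run.

For $J\le j<2J$, let $\Omega_j$ be the union of the $(j+r)$-nodes containing a position within distance $2VW_j$ of some head of $C$. These sets increase with $j$. **Phase $j$** consists of the times $x$ with $t+W_{j-1}\le x<t+W_j$, except that phase $J$ begins at time $t$. At each time $x$ of phase $j$, the player takes three steps.

1. It inspects every node $v\subseteq\Omega_j$ with $x_v<x$.
2. It inspects the nodes $U$ of level below $H$ with $x_U=x$, from the highest level down. If $U$ has level $j+s$ with $0\le s<r$, and the value of its slot is not yet known, the player first places the bet described below.
3. It simulates $M$ until time $x+1$, inspecting every $j_0$-node visited by a head. It stops for good if time $x+1$ is never reached, or if a head moves more than $VW_{2J}$ from its position in $C$.

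The bet at $U$ is on the names of those $(j+s)$-nodes $Z\subseteq\Omega_j$ to the left of $U$ for which

- (i) $Z$ contains a coincidence of level $j$, or
- (ii) some $j$-node in $Z$ has the same name as a $j$-node which lies both in $\Omega_j$ and in a companion of $U$.

All nodes needed to determine this set were inspected in step 1. If the set has more than $b_j^{s+4}$ elements, no bet is placed.

**Lemma 10.** *The following event, indexed by $J$, is typical.*

- (P5) *For every configuration $C$, the player $P_C$ wins $O(Jb_J^3)$ bets.*

*Proof.* In phase $j$, there are $O(b_j^{2r-1-s})$ bets at nodes of level $j+s$. Each has stake at most $b_j^{s+4-2r}$. So the total stake over all phases is $O(Jb_J^3)$. By Lemma 6, a given player wins $O(Jb_J^3)$ bets, except with probability at most $2^{-Jb_J}$.

Condition on the information given to the players. Every node which $P_C$ inspects lies in an $H$-node recorded in the $H$-scene of $C$. That scene also determines all the comparisons of positions which the player makes. So the strategy of $P_C$ depends only on the scene. By (1), there are $2^{O(J\log J)}$ strategies. Since $b_J$ grows as a positive power of $J$, the union bound is summable. □

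Call a critical node $u$ **ordinary** if none of $u^{(r)},\ldots,u^{(2r-1)}$ is suspect. The next lemma shows that ordinary critical nodes produce wins.

**Lemma 11.** *Let $J$ be sufficiently large, and suppose (P1)–(P5) hold at all levels at least $J$. For each time $t$ of the run of $M$ on $\alpha$, there are $O(Jb_J^6)$ pairs $(j,u)$ such that $J\le j<2J$, $u$ is an ordinary critical $j$-node, and*
$$W_j/2\le x_u-t<W_j.\tag{2}$$

*Proof.* Let $C$ be the configuration at time $t$. For each such pair, we show that $P_C$ wins a bet in phase $j$ at one of $u^{(0)},\ldots,u^{(r-1)}$. By Lemma 9, a single win accounts for $O(b_J^3)$ pairs, so the lemma then follows from (P5).

The node $u^{(2r-1)}$ is slow and has length $W_j$. So each head advances at most $VW_j$ positions between times $t$ and $x_u$. Hence the player has not stopped by time $x_u$. Moreover, every node of level at most $j+r$ which it inspects, up to and including step 2 at time $x_u$, lies in $\Omega_j$. Since $W_{j-1}+\ell_{j+r}\le W_j/2$ for large $J$, all of $u^{(0)},\ldots,u^{(r)}$ begin during phase $j$.

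For $0\le s\le r$, call $u^{(s)}$ *old* if some $(j+s)$-node in $\Omega_j$ to its left has the same name.

*The node $u$ is old.* Let $v$ be a companion of $u$ with the same name. It contains a position within distance $2V\ell_j+VW_j\le2VW_j$ of a head of $C$. So $v\subseteq\Omega_j$.

*The node $u^{(r)}$ is not old.* Suppose that a node $Z$ witnesses that it is. Then $Z$ contains a position within distance $2VW_j\le V\ell_{j+2r}$ of a head at time $t$. By Lemma 8, $Z$ lies in the vicinity of $u^{(i)}$ for every $i\ge2r$.

We claim that $Z^{(i)}$ and $u^{(r+i)}$ are distinct and have the same name, for $0\le i\le r$. This holds for $i=0$. Suppose it holds for some $i<r$. The node $Z^{(i)}$ lies in the vicinity of $u^{(2r+i)}$, and $u^{(r+i)}$ is not suspect. So the two nodes do not form a coincidence, and (∗) gives the claim for $i+1$. For $i=r$ the claim shows that $u^{(2r)}$ is copied, which is impossible since $u$ is critical.

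We can therefore choose $s<r$ such that $U=u^{(s)}$ is old and its parent is not.

*The slot of $U$ is unknown when the player reaches $U$ in step 2.* As $U$ is old, it is not the first node of its level, so its slot is random. If that slot had been opened, the player would have inspected a node to the left of $U$ occupying the same slot. The parent of that node lies in $\Omega_j$, lies to the left of the parent of $U$, and has the same name as the parent of $U$. This would make the parent of $U$ old.

*The bet is placed.* The set $\Omega_j$ is contained in $O(1)$ nodes of level $j+2r$. By (P4), $O(b_j^{s+3})$ nodes $Z$ satisfy (i). The companions of $U$ contain $O(b_j^s)$ nodes of level $j$, so by (P2), $O(b_j^{s+1})$ nodes $Z$ satisfy (ii). For large $J$ the total is at most $b_j^{s+4}$.

*The bet is won.* Let $Z\subseteq\Omega_j$ be a node of the same level and name as $U$, to its left. By Lemma 9, $v$ lies either in $U$ or in a companion of $U$. In the first case $U$ contains the coincidence $u,v$. Since $Z$ has the same tree, it satisfies (i). In the second case $Z$ satisfies (ii), because it contains a $j$-node with the name of $u$, which is also the name of $v$. So the player has bet on the name of $U$. □

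### A.5 Most positions lie in clean nodes

**Lemma 12.** *Let $j_1\ge j_0$ be sufficiently large, and suppose (P1)–(P5) hold at all levels at least $j_1$. Then for every $n$, the number of positions in $[1,n]$ which lie in no clean $j_1$-node is at most*
$$\big(8k/V+O(1/b_{j_1})\big)\,n.$$

*Proof.* Such a position lies in a spacer, a node which is not slow, or a critical node, in each case of level at least $j_1$. We treat these in turn.

**Spacers.** Each spacer of level $j$ follows its own $j$-node. So spacers cover at most $\sum_{j\ge j_1}nz_j/\ell_j=O(n/j_1)=O(n/b_{j_1})$ of the positions.

**Nodes which are not slow.** Suppose such a $j$-node $u$ meets $[1,n]$. It is not the first of its level, so $\ell_j\le x_u<n$. Thus the interval $(x_u-\ell_j,x_u+\ell_j]$ lies in $(0,2n]$. During this interval of time, the total movement of the heads exceeds $V/2$ times its length.

From this finite family of intervals, choose a minimal subfamily with the same union. It covers each point at most twice. The total movement of the heads up to time $2n$ is at most $2kn$. So the union has size at most $8kn/V$.

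**Critical nodes.** Consider the critical $j$-nodes which meet $[1,n]$. If $n\le\ell_{j+4}$, there are none, by (P1) and Lemma 9.

Fewer than $4r$ levels $j$ satisfy $\ell_{j+4}<n<\ell_{j+4r}$. At each of them, Lemma 9 bounds the total length of the critical nodes by
$$O\big(b_j^3\ell_j(n/\ell_{j+r}+1)\big)=O(n/b_j).$$

It remains to treat the levels with $n\ge\ell_{j+4r}$. For $r\le s<2r$, Lemma 9 shows that $O(b_j^3n/\ell_{j+s+r})$ suspect $(j+s)$-nodes meet $[1,n]$. Each of these contains $O(b_j^{s-r})$ nodes of level $j+r$, and each of those contains $O(b_j^3)$ critical $j$-nodes. So the critical $j$-nodes which are not ordinary have total length $O(nb_j^{6-2r})$. The $j$-nodes with $x_u<W_j$ have total length at most $W_j\le nb_j^{-2r}$. Since $b_j^{6-2r}\le1/(jb_j^3)$, both bounds sum over $j\ge j_1$ to $O(n/b_{j_1})$.

Finally, let $R_j$ be the number of ordinary critical $j$-nodes with $W_j\le x_u<n$. Each of them satisfies (2) for at least $W_j/3$ times $t\in[0,n)$. Summing Lemma 11 over these times gives
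$$\sum_{J\le j<2J}W_jR_j=O(nJb_J^6).$$
Since $\ell_j\le W_jb_J^{1-2r}$ in this range,
$$\sum_{J\le j<2J}\ell_jR_j=O(nJb_J^{7-2r})=O(n/b_J^2).$$
The sum over $J=j_1,2j_1,4j_1,\ldots$ is $O(n/b_{j_1})$. □

### A.6 Mistakes on clean nodes

While $M$ predicts a slow $i$-node $u$, each head is on the marker, in a companion of $u$, in $u$ itself, or on an $\mathtt a$ outside all $i$-nodes. So each guess about $u$ is determined by three things: the $i$-scene at time $x_u$, the blocks of the companions, and the earlier symbols of $u$.

We call the function which gives the guesses from these data the **rule** of the scene. It does not depend on the random choices. We make it total by letting it guess $\mathtt a$ whenever the simulated run stalls or a head advances more than $V\ell_i$ positions.

**Lemma 13.**

1. *For fixed $\eta>0$, with probability tending to 1 as $j_0\to\infty$, $M$ makes at least $(1-1/|A|-\eta)\ell_{j_0}$ mistakes on every clean $j_0$-node.*
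2. *The following event is typical: either two names of level $j$ have the same block, or $M$ makes a mistake on every clean $(j+2r-1)$-node other than the first.*

*Proof.* In each part, fix a scene which can occur at the start of a clean node of the relevant level. Let $c$ be the name of the node. Let $c_1,\ldots,c_m$ be the names of its companions, so that $m=O(1)$ and each differs from $c$.

For part 1, condition on all blocks of level $j_0$ except $B_{j_0}(c)$. The number of mistakes which the rule makes on $B_{j_0}(c)$ is binomial with parameters $\ell_{j_0}$ and $1-1/|A|$. By Hoeffding's inequality, it is below the stated bound with probability at most $\exp(-2\eta^22^{j_0})$. Now take a union bound using (1).

For part 2, put $b=b_j$, which we may assume is large. We have $c\ne0$, so all slots in the tree of $c$ are random. For $0\le s\le2r-2$, let $Y_s$ be the set of names which occur at depth $s$ in the tree of $c$, but at depth $s$ in none of the trees of $c_1,\ldots,c_m$. Then $Y_0=\{c\}$. We first show that these sets grow.

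Suppose $s<2r-2$ and $Y_s\ne\emptyset$. Condition on the slot values at all levels which determine depths up to $s$. At the next level down, condition also on the slots whose parent name is not in $Y_s$. There remain $y\ge b|Y_s|$ slots at that level.

Open these slots in turn. At each, bet on the names at depth $s+1$ in the other $m$ trees, together with the values already found among the $y$ slots. Each stake is $O(b^{s+1}/N_j)=O(b^{-2})$, so the total stake is at most $y/8$. By Lemma 6, at least $y/2$ bets are lost, except with probability at most $2^{-b/4}$. Each lost bet supplies a new element of $Y_{s+1}$.

There are $b^{O(1)}$ choices of $c,c_1,\ldots,c_m$. So typically, for all of them, the set $Y=Y_{2r-2}$ of names of level $j+1$ satisfies
$$|Y|\ge(b/2)^{2r-2}=\Omega(jb^7).\tag{3}$$

Return to the fixed scene. The set $Y$ is determined by the slot values at levels above $j$. Condition on all random choices except the values $\sigma_j(c',i)$ with $c'\in Y$. This fixes all blocks of level $j$ and the blocks of the companions. So there is exactly one string of length $\ell_{j+2r-1}$ on which the rule makes no mistake.

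If the blocks of level $j$ are distinct, then different assignments to the remaining slots give different blocks $B_{j+2r-1}(c)$. The rule therefore makes no mistake with conditional probability at most $2^{-|Y|}$. When (3) holds, this bound remains summable in $j$ after multiplication by the number of scenes in (1). □

### A.7 Proof of the main result

*Proof of Theorem 2.* We may assume $\eta<1/2$. By Lemma 5, every outcome of the construction has the required complexity.

With probability tending to 1 as $j_0\to\infty$, distinct names have distinct blocks at every level. Indeed, two blocks of level $j_0$ are equal with probability at most $(N_{j_0}+1)^22^{-\ell_{j_0}}$. Two names of level $j+1$ have the same sequence of slot values with probability at most $(N_{j+1}+1)^2N_j^{1-b_j}$, which is summable. If neither event occurs, the blocks are distinct by induction on the level.

Apply the preceding sections to $M_0$, choosing $V$ so that $8k/V\le\eta/3$. Fix $j_0$ so large that Lemma 12 applies with $j_1=j_0$, that its term $O(1/b_{j_0})$ is at most $\eta/3$, and that the following hold together with positive probability:

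- distinct names have distinct blocks at every level;
- (P1)–(P5) hold for $M_0$ at every level;
- the conclusion of Lemma 13(1) holds for $M_0$, with $\eta/3$ in place of $\eta$.

On this event, the lower error rate of $M_0$ is at least
$$(1-2\eta/3)(1-1/|A|-\eta/3)\ge1-1/|A|-\eta.$$

Now let $M$ be any sensing multi-DFA predictor, with $k$ heads, and take $V=32k$. Almost surely, (P1)–(P5) and the event of Lemma 13(2) hold for $M$ at all sufficiently large levels. There are countably many predictors, so almost surely this is true for all of them at once. Choose an outcome which has this property and also belongs to the event above.

For each $M$ which makes infinitely many guesses on the resulting word $\alpha$, choose $j_1$ large. By Lemma 12, clean $j_1$-nodes cover at least half of every prefix of $\alpha$. By Lemma 13(2), $M$ makes a mistake on each of them other than the first. Hence the lower error rate of $M$ on $\alpha$ is at least $1/(2\ell_{j_1})>0$. □
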